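\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newcommand\calH{\mathcal{H}}
\newcommand\hH{\hat{\mathcal{H}}}
\newcommand\VV{\mathfrak{V}}
\newcommand\eps{\varepsilon}

\title{Probably approximately correct learning of Horn envelopes\\ with a nearly optimal number of queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Borchmann, Hanika, and Obiedkov showed that the Horn envelope of a domain can be approximated in polynomial time with implication queries. For $n$ variables, an envelope with $m$ implications, accuracy $\eps$, and constant confidence, known methods use $O(mn^2/\eps+m^2n^2)$ queries. We give polynomial-time algorithms that compute an $\eps$-Horn approximation with $\tilde O(mn/\eps)$ queries and an $\eps$-strong Horn approximation with $O(mn^2/\eps+m^2n)$ queries. The second algorithm works for every distribution and returns at most $m$ implications, all of them valid. For a wide range of parameters, we prove that both bounds are optimal for these guarantees up to logarithmic factors.
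\end{abstract}

\section{Introduction}

Horn formulas are among the best-known classes that can be learnt efficiently from queries. The algorithm of Angluin, Frazier, and Pitt \cite{afp} identifies a formula with $m$ implications over $n$ variables from $O(mn)$ equivalence queries and $O(m^2n)$ membership queries. Variants of it work with entailment queries \cite{fp} and with closure queries \cite{abt}.

When the domain of interest is not Horn, one may ask for its \emph{Horn envelope}, the strongest Horn formula true in it. Exact solutions are expensive. Unless $\mathrm{P}=\mathrm{NP}$, a minimum envelope cannot be computed from a list of models in output-polynomial time \cite{babin}, and learning it from membership and equivalence queries about the domain is as hard as learning CNF \cite{bkot}. Approximation was first studied for explicitly given models by Kautz, Kearns, and Selman \cite{kks}. Borchmann, Hanika, and Obiedkov \cite{bho} then showed that an expert who decides the validity of implications suffices for probably approximately correct (PAC) learning in polynomial time. They proved this for \emph{$\eps$-Horn approximations}, which classify most assignments correctly, and for \emph{$\eps$-strong Horn approximations}, which give most assignments the correct closure.

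The scarce resource in this setting is the expert's time. Yarullin and Obiedkov \cite{yo} reduced the number of queries through more economical sampling. With the best general sampling schemes, this approach uses $O(mn^2/\eps+m^2n^2)$ queries at constant confidence, for either kind of approximation. We know of no better upper bound, and of no matching lower bound.

In this work we determine the number of queries up to logarithmic factors in a wide range of parameters. For strong approximations, we lower the bound to $O(mn^2/\eps+m^2n)$, with an output of at most $m$ valid implications (Theorem~\ref{thm:strong}). This saves a factor of $n$ once $m\ge n/\eps$. For Horn approximations, a different algorithm needs only $\tilde O(mn/\eps)$ queries (Theorem~\ref{thm:weak}), where $\tilde O$ hides powers of $\log(mn/\eps)$. The quadratic dependence on $m$ disappears, and for constant $\eps$ the saving is nearly a factor of $mn$. Finally, each of the three terms $mn/\eps$, $mn^2/\eps$, and $m^2n$ is essentially necessary (Theorem~\ref{thm:lower}). The first two are necessary for all learners, and the third for learners with short and valid output. Our algorithms use only yes/no answers, while the lower bounds allow counterexamples and unlimited computation.

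Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:known} reviews the cost of the known approach. The algorithms are developed in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

Let $\Phi$ be a set of $n$ variables and let $U=\Phi\cup\{\bot\}$. Assignments are identified with subsets of $\Phi$. An \emph{implication} $A\to B$ has a \emph{premise} $A\subseteq\Phi$ and a \emph{conclusion} $B\subseteq U$. If $B=\{a\}$, we call it a \emph{clause} and write $A\to a$. An assignment $X$ \emph{violates} $A\to B$ if $A\subseteq X$ and $B\not\subseteq X$. A \emph{Horn formula} $\calH$ is a set of implications, and its \emph{models} are the assignments that violate none of them. We write $\calH(X)$ for the least model containing $X$, and put $\calH(X)=U$ if there is none. This closure is monotone in $X$ and can be computed in polynomial time by forward chaining.

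A \emph{domain} is a set $\VV\subseteq2^\Phi$. An implication is \emph{valid} if no member of $\VV$ violates it. A \emph{Horn envelope} of $\VV$ is a Horn formula equivalent to the set of all valid implications. We fix an envelope $\hH$ of minimum size and put $m=\max(1,|\hH|)$. We may assume that its implications have the form $P\to\hH(P)$. We call these sets $P$ the \emph{target premises} and say that $X$ violates $P$ if it violates $P\to\hH(P)$. The word \emph{closed} always refers to models of $\hH$. Thus an assignment is non-closed exactly when it violates a target premise.

An \emph{implication query} asks whether $A\to B$ is valid. If it is not, the oracle returns a member of $\VV$ that violates it. A \emph{restricted} query returns only yes or no. Since $A\to a$ is valid exactly when $a\in\hH(A)$, we can compute $\hH(A)$, and in particular test whether $A$ is closed, with $n+1$ restricted queries.

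As in \cite{bho}, $\calH$ is an \emph{$\eps$-Horn approximation} of $\VV$ if a uniformly random $X\subseteq\Phi$ is a model of exactly one of $\calH$ and $\hH$ with probability at most $\eps$. It is an \emph{$\eps$-strong Horn approximation} if
\[
\Pr\bigl(\calH(X)\ne\hH(X)\bigr)\le\eps .
\]
We also use the latter notion \emph{with respect to a distribution $\mu$}, meaning that $X$ is drawn from $\mu$. Unless stated otherwise, the distribution is uniform. Throughout, $0<\eps,\delta\le1$, and $\log$ is the binary logarithm.

\section{Learning Horn Envelopes by Simulating Queries}\label{sec:known}

The algorithm of \cite{afp} keeps a list of non-closed sets $A_1,\dots,A_k$, which serve as the premises of its hypothesis. Given a non-closed model $Y$ of the hypothesis, it looks for the first $i$ such that $A_i\cap Y$ is a non-closed proper subset of $A_i$. It replaces $A_i$ by this subset, or appends $Y$ if there is no such $i$. The list never has more than $m$ entries, so there are $O(mn)$ such steps, each with at most $m$ membership queries.

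In \cite{bho}, a membership query is replaced by $O(n)$ implication queries. Following \cite{angluin}, the $i$th equivalence query is replaced by a test on $\lceil(i+\ln(1/\delta))/\eps\rceil$ random assignments. This gives $O((m^2n^3+mn^2\log(1/\delta))/\eps)$ implication queries in total. Such tests work under any distribution \cite{usability}, and they can be made shorter \cite{yo}. General conversions to PAC learning need only $O((mn+\log(1/\delta))/\eps)$ random assignments altogether \cite{littlestone,sg}. This leads to the bound
\begin{equation}\label{eq:old}
O\Bigl(\frac{mn^2+n\log(1/\delta)}{\eps}+m^2n^2\Bigr),
\end{equation}
against which our results should be measured.

Better sampling cannot affect the last term of (\ref{eq:old}). That term comes from comparing each of $O(mn)$ counterexamples with up to $m$ premises, at a price of $O(n)$ queries per comparison. Our first algorithm makes the amortized price of a comparison constant. The second avoids the comparisons altogether.

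\section{Learning Horn Envelopes with Fewer Queries}\label{sec:upper}

\subsection{Choosing the Implication to Refine}

We maintain a list $A_1,\dots,A_k$ together with the closures $B_i=\hH(A_i)$, as is done in \cite{abt}. The hypothesis $\calH=\{A_i\to B_i\mid i\le k\}$ is therefore valid.

Let $Y$ be a non-closed model of $\calH$. A negative answer to $A_i\cap Y\to a$ with $a\in B_i$ is progress if $A_i$ is the premise that we end up refining, because $a$ then leaves $B_i$ for good. We do not know this premise in advance, so we examine all premises at the same speed. We also do not insist on finding the first premise that can be refined. Before refining $A_j$, it is enough to check the earlier premises against the variables that $A_j$ is about to lose. Algorithm~\ref{alg:refine} combines these two observations.

\begin{algorithm}[ht]
\caption{\textsc{Refine}($Y$)}\label{alg:refine}
\begin{algorithmic}[1]
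\REQUIRE The list $(A_i,B_i)_{i\le k}$ and a non-closed model $Y$ of $\calH$.
\ENSURE The list with one entry refined or appended.
\STATE $A_{k+1}:=U$; \ $j:=k+1$; \ $C_i:=B_i\setminus Y$ for all $i\le k$
\WHILE[one round]{$C_i\cap A_j\ne\varnothing$ for some $i<j$}
  \FORALL{$i<j$ with $C_i\ne\varnothing$, in increasing order}
    \STATE choose $a\in C_i$, from $C_i\cap A_j$ if possible
    \IF{$A_i\cap Y\to a$ is valid}
      \STATE $j:=i$; \ \textbf{exit for}
    \ELSE
      \STATE $C_i:=C_i\setminus\{a\}$
    \ENDIF
  \ENDFOR
\ENDWHILE
\STATE $A_j:=A_j\cap Y$; \ $B_j:=\hH(A_j)$; \ $k:=\max(k,j)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:refine}
In any sequence of calls to \textsc{Refine} that starts from the empty list, the list has at most $m$ entries and there are at most $m(n+1)$ calls. Together they ask at most $3m^2(n+1)+m(n+1)^2$ restricted queries.
\end{theorem}

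\begin{proof}
Each round asks a query, and each query decreases $j$ or some $|C_i|$, so every call terminates. Consider one call. Let $j$ denote the final value of that variable, let $A_i,B_i$ be the sets before the last line, and let $A_j',B_j'$ be the new sets. The set $C_i$ always contains $\hH(A_i\cap Y)\setminus Y$. Hence the loop ends with
\begin{equation}\label{eq:exit}
\hH(A_i\cap Y)\cap(A_j\setminus Y)=\varnothing\qquad\text{for all }i<j.
\end{equation}
Moreover, $\hH(A_j\cap Y)\not\subseteq Y$. For $j\le k$ this is witnessed by a positive answer, and for $j=k+1$ it holds because $Y$ is non-closed. Thus $A_j'$ is non-closed. Also $A_j'\ne A_j$. This is clear for $j=k+1$. For $j\le k$, the inclusion $A_j\subseteq Y$ would give $\hH(A_j)\subseteq Y$, since $Y$ is a model of $\calH$.

We claim that the list satisfies the following form of the invariant of \cite{afp}:
\begin{equation}\label{eq:inv}
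\hH(A_i\cap A_l)\subseteq A_l\qquad\text{for all }i<l.
\end{equation}
It holds trivially for the auxiliary entry $A_{k+1}=U$, and shrinking $A_j$ preserves it for the pairs $(j,l)$ with $j<l$. For $i<j$, the set $\hH(A_i\cap A_j')$ lies in $A_j$ by (\ref{eq:inv}) and avoids $A_j\setminus Y$ by (\ref{eq:exit}). So it lies in $A_j'$, and the claim follows.

By (\ref{eq:inv}), a target premise violated by $A_l$ is contained in no earlier $A_i$. Every entry violates some target premise, so $k\le m$. Each position starts as $U$ and shrinks whenever it is chosen, so it is chosen at most $n+1$ times.

It remains to count the rounds. Suppose that $j\le k$, and consider the round in which the variable takes its final value $j$. Every earlier round ends with a larger value, so its inner loop passes position $j$. The set $C_j$ is nonempty at that time, because it contains the element confirmed later. The round therefore receives a negative answer at position $j$ and deletes from $C_j$ an element of $B_j\setminus B_j'$. Every later round receives only negative answers. It deletes one element from each nonempty set $C_i\cap A_j$ with $i<j$, and these sets are subsets of $A_j\setminus Y$. The call thus has at most
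\[
|B_j\setminus B_j'|+1+|A_j\setminus A_j'|
\]
rounds. If $j=k+1$, all answers are negative, and the last summand alone is a bound.

Over all calls that choose a given position, each of the three summands adds up to at most $n+1$. There are thus at most $3m(n+1)$ rounds, each with at most $m$ queries. The last line costs at most $n+1$ queries per call.
\end{proof}

\subsection{Strong Approximations}

Algorithm~\ref{alg:strong} takes its counterexamples from a single sample, which grows with the list and whose closures are computed only once. The size of the sample comes from the usual Occam argument \cite{occam}. Put
\[
s(k)=\Bigl\lceil\frac{(n+1)k+\ln(2/\delta)}{\eps}\Bigr\rceil .
\]

\begin{algorithm}[ht]
\caption{\textsc{StrongApproximation}($\eps,\delta$)}\label{alg:strong}
\begin{algorithmic}[1]
\REQUIRE A restricted implication oracle and independent samples $X_1,X_2,\dots$ from $\mu$.
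\ENSURE A set $\calH$ of valid implications.
\STATE start with the empty list, $k=0$
\LOOP
  \STATE compute $\hH(X_i)$ for those $i\le s(k)$ for which it is not yet known
  \IF{$\calH(X_i)\ne\hH(X_i)$ for some $i\le s(k)$}
    \STATE \textsc{Refine}($\calH(X_i)$)
  \ELSE
    \RETURN $\calH$
  \ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:strong}
For every domain and every distribution $\mu$, Algorithm~\ref{alg:strong} runs in time polynomial in $n$, $m$, $1/\eps$, and $\log(1/\delta)$, asks
\[
O\Bigl(\frac{mn^2+n\log(1/\delta)}{\eps}+m^2n\Bigr)
\]
restricted implication queries, and returns at most $m$ implications, all valid. With probability at least $1-\delta$, they form an $\eps$-strong Horn approximation with respect to $\mu$.
\end{theorem}

\begin{proof}
Since $\calH$ is valid, $\calH(X_i)\subseteq\hH(X_i)$. If the inclusion is strict, then $Y=\calH(X_i)$ differs from $U$ and is a model of $\calH$. It is non-closed because $\hH(Y)=\hH(X_i)\ne Y$. Hence Theorem~\ref{thm:refine} applies. The sample costs at most $(n+1)s(m)$ further queries, which gives the bounds on time, queries, and size.

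For a fixed domain, a hypothesis is determined by its premises, so at most $2^{nk}$ hypotheses have $k$ entries. One with error above $\eps$ is correct on $X_1,\dots,X_{s(k)}$ with probability at most $e^{-\eps s(k)}$. The probability of returning any such hypothesis is at most
\[
\sum_{k\ge0}2^{nk}e^{-\eps s(k)}\le\frac\delta2\sum_{k\ge0}2^{-k}=\delta.\qedhere
\]
\end{proof}

\subsection{Shrinking Counterexamples}

We now turn to $\eps$-Horn approximations. The plan is to shrink each counterexample to $O(\log(m/\eps))$ variables. It then violates only polynomially many clauses, and we can choose among them without consulting the oracle.

The obstacle is that the hypothesis may restore the variables we delete. The next theorem shows that, in a random model, it can restore only a few at a time. The argument is a simple count in the spirit of the coding lemma of \cite{ppz}. Call a model $X$ of $\calH$ \emph{$d$-redundant} if $\calH(X\setminus D)=X$ for some $D\subseteq X$ with $|D|\ge d$.

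\begin{theorem}\label{thm:redundant}
Every Horn formula $\calH$ has at most $2^{n-d}$ models that are $d$-redundant.
\end{theorem}

\begin{proof}
Every set between $X\setminus D$ and $X$ has closure $X$. So each $d$-redundant model has at least $2^d$ preimages under $\calH(\cdot)$, and different models have disjoint sets of preimages.
\end{proof}

Until the proof of Theorem~\ref{thm:weak}, we treat $m$ as an upper bound on $|\hH|$ that is given to the algorithm. Put
\[
\ell=\log\frac{2mn}{\eps},\quad
w=\Bigl\lceil\log\frac{16m}{\eps}\Bigr\rceil,\quad
t=\Bigl\lceil\frac14\log\frac{16}{\eps}\Bigr\rceil,\quad
d=4t,\quad K=5t\Bigl\lceil\frac wt\Bigr\rceil .
\]
Then $16/\eps\le2^d<256/\eps$ and $K\le10w$. In particular, $2^K$ is polynomial in $m/\eps$. A set is \emph{small} if it has fewer than $K$ elements.

A model of $\calH$ is \emph{exceptional} if it is $d$-redundant or contains a target premise with more than $w$ elements. Disregarding long premises is a standard step under the uniform distribution \cite{verbeurgt}. By Theorem~\ref{thm:redundant}, a random assignment is an exceptional model with probability at most
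\begin{equation}\label{eq:exc}
2^{-d}+m2^{-w}\le\eps/8 .
\end{equation}

\begin{algorithm}[ht]
\caption{\textsc{Shrink}($X,\calH$)}\label{alg:shrink}
\begin{algorithmic}[1]
\REQUIRE A Horn formula $\calH$, not necessarily valid, and a non-closed model $X$ of $\calH$.
\ENSURE A small non-closed model of $\calH$, or failure.
\STATE $A:=X$
\WHILE{$|A|\ge K$}
  \IF{$|A|\ge2d(w+1)$}
    \STATE $\mathcal D:=$ a partition of $A$ into $w+1$ parts whose sizes differ by at most one
  \ELSE
    \STATE choose $\lceil w/t\rceil$ disjoint groups of $5t$ elements of $A$
    \STATE $\mathcal D:=$ all $d$-element sets that lie within one group
  \ENDIF
  \IF{for some $D\in\mathcal D$, $A'=\calH(A\setminus D)$ is non-closed and $|A'\cap D|<d$}
    \STATE $A:=A'$
  \ELSE
    \RETURN failure
  \ENDIF
\ENDWHILE
\RETURN $A$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:shrink}
Algorithm~\ref{alg:shrink} tests $O(\ell^3/\eps)$ sets for being closed. Any set it returns is a small non-closed model of $\calH$, and it does not fail unless $X$ is exceptional.
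\end{theorem}

\begin{proof}
If $A$ is a model of $\calH$, then $\calH(A\setminus D)\subseteq A$. So $A$ is always a non-closed model of $\calH$ contained in $X$, and a successful iteration removes more than $|D|-d$ elements from it.

In the first branch, $|D|\ge2d$, so at least $|D|/2\ge|A|/(4(w+1))$ elements are removed. There are thus $O(w\log(2n))$ such iterations, each with at most $w+1$ tests. In the second branch, at least one element is removed, so there are at most $2d(w+1)$ such iterations. Since $\binom{5t}{t}\le(5e)^t\le2^d$, each of them makes at most $\lceil w/t\rceil2^d$ tests. The total is $O(w^2\log(2n)+w^2/\eps)$.

Suppose that $X$ is not exceptional. The current set $A$ violates a target premise $P\subseteq X$, and $|P|\le w$. Some $D\in\mathcal D$ is disjoint from $P$. Indeed, in the first branch there are $w+1$ disjoint parts, and in the second some group contains at most $t$ elements of $P$. For this $D$ we have $P\subseteq A'\subseteq A$, so $A'$ violates $P$ as well.

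Let $D'=A'\cap D$. Then $\calH(X\setminus D')\supseteq\calH(A\setminus D)\supseteq D'$, and hence $\calH(X\setminus D')=X$. As $X$ is not $d$-redundant, $|D'|<d$, and the iteration succeeds.
\end{proof}

\subsection{Horn Approximations}

Choosing few clauses that exclude all small counterexamples is a covering problem. We solve it by doubling weights and rounding at random, a method due to Clarkson \cite{clarkson} and used for online set cover in \cite{alon}. Put
\begin{gather*}
G=2^K(n+1),\qquad T=mK\lceil\log(G+1)\rceil,\qquad
\lambda=\ln\bigl(16(T+1)(n+1)^K\bigr),\\
Z=\lceil12\lambda T\rceil,\qquad
s=\Bigl\lceil\frac2\eps\bigl(KZ\ln(n+2)+\ln16\bigr)\Bigr\rceil .
\end{gather*}
Then $T=O(m\ell^2)$, $Z=O(m\ell^4)$, and $s=O(m\ell^6/\eps)$. A small set violates at most $G$ clauses.

Algorithm~\ref{alg:attempt} keeps a sample $\mathcal S$ of closed sets and a list $\mathcal N$ of small non-closed sets. A clause $\varphi$ is \emph{admissible} if its premise is small and no member of $\mathcal S$ violates it. The \emph{weight} of an admissible clause is
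\[
\omega(\varphi)=\frac{2^{\nu(\varphi)}-1}{G},
\]
where $\nu(\varphi)$ is the number of entries of $\mathcal N$ that violate $\varphi$. All other clauses have weight zero.

A \emph{trial} for $\calH$ draws $\lceil4/\eps\rceil$ fresh random assignments and applies \textsc{Shrink} to the first non-closed model of $\calH$ among them. It fails if there is no such model or if \textsc{Shrink} fails.

\begin{algorithm}[ht]
\caption{\textsc{Attempt}($m,\eps$)}\label{alg:attempt}
\begin{algorithmic}[1]
\REQUIRE A restricted implication oracle, a positive integer $m$, and $\eps$.
\ENSURE A set of at most $Z$ clauses, or failure.
\STATE draw $s$ random assignments and let $\mathcal S$ consist of the closed ones
\STATE $\mathcal N:=$ the empty list
\FOR{$T+1$ iterations}
  \STATE form a new $\calH$, including each clause $\varphi$ independently with probability $\min(1,\lambda\omega(\varphi))$
  \STATE run $\lceil\log(16(T+1))\rceil$ trials for $\calH$
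  \IF{some trial succeeds}
    \STATE append the result of one successful trial to $\mathcal N$
  \ELSE
    \RETURN $\calH$ if $|\calH|\le Z$, and failure otherwise
  \ENDIF
\ENDFOR
\RETURN failure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:attempt}
Algorithm~\ref{alg:attempt} runs in time polynomial in $n$, $m$, and $1/\eps$ and tests $O(m\ell^6/\eps)$ sets for being closed. If $m\ge|\hH|$, it returns an $\eps$-Horn approximation with probability at least $3/4$.
\end{theorem}

\begin{proof}
At most $(T+1)G$ clauses ever have positive weight, and only these need to be stored. There are $O(T\ell)$ trials with $O(\ell^3/\eps)$ tests each, and $s$ tests in the first line. This proves the resource bounds, whatever the value of $m$. Assume now that $m\ge|\hH|$.

\emph{The last line is never reached.} For each small target premise $P$, select $\min(K,|\hH(P)|)$ elements $a\in\hH(P)$, and call the clauses $P\to a$ \emph{reference clauses}. There are at most $mK$ of them. They are valid and therefore admissible. A small set that violates $P$ contains neither all of $\hH(P)$ nor $K$ of its elements, so it violates a reference clause.

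Thus a set appended to $\mathcal N$ violates a reference clause $\varphi$. Since the set is a model of $\calH$, we have $\varphi\notin\calH$. As $\lambda\ge1$, this forces $\omega(\varphi)<1$, that is, $\nu(\varphi)<\log(G+1)$. Appending the set increases $\nu(\varphi)$. This can happen at most $\lceil\log(G+1)\rceil$ times for each reference clause, so at most $T$ sets are appended.

\emph{The hypotheses are short.} If the clauses violated by a given small set have total weight at least $1$, then that set is a model of the next $\calH$ with probability at most $e^{-\lambda}$. There are at most $(n+1)^K$ small sets and $T+1$ iterations. So, except with probability $1/16$, every small model of every hypothesis violates clauses of total weight less than $1$.

Appending a set raises the weight of each admissible clause $\varphi$ that it violates by $\omega(\varphi)+1/G$. Outside the event just excluded, the total weight therefore grows by at most $2$ per iteration and stays at most $2T$. Whenever the total weight is at most $2T$, the expected size of $\calH$ is at most $Z/6$, and the Chernoff bound gives $\Pr(|\calH|>Z)\le2^{-Z}$. Over all iterations, this contributes at most $(T+1)2^{-Z}\le1/16$.

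\emph{Few closed sets are rejected.} At most $(n+1)^K$ clauses have a small premise, so at most $(n+2)^{KZ}$ formulas consist of at most $Z$ such clauses. Suppose that the closed non-models of such a formula have probability more than $\eps/2$. Then all its clauses are admissible with probability at most $e^{-\eps s/2}$. By the choice of $s$, the probability that any formula of this kind is returned is at most $1/16$.

\emph{Few non-closed sets are accepted.} Suppose that the non-closed models of the current $\calH$ have probability more than $\eps/2$. A trial finds one with probability at least $1-e^{-2}$. The model found is uniform among them, so by (\ref{eq:exc}) it is exceptional with probability at most $1/4$. By Theorem~\ref{thm:shrink}, the trial succeeds with probability more than $1/2$. Hence all trials of the iteration fail with probability at most $1/(16(T+1))$, and the probability of ever returning such an $\calH$ is at most $1/16$.

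Outside these four events of probability at most $1/16$ each, the algorithm returns a formula with error at most $\eps/2+\eps/2$.
\end{proof}

It remains to remove the need to know $m$ and to raise the confidence. We do so by the standard method of doubling and testing \cite{hklw}.

\begin{theorem}\label{thm:weak}
There is an algorithm that, given $\eps$, $\delta$, and a restricted implication oracle for an arbitrary domain, does the following with probability at least $1-\delta$. It halts in time polynomial in $n$, $m$, $1/\eps$, and $\log(1/\delta)$, asks
\[
O\Bigl(\frac{mn}{\eps}\,\log^6\frac{2mn}{\eps}\,\log\frac2\delta\Bigr)
\]
queries, and returns an $\eps$-Horn approximation with $O(m\log^4(2mn/\eps))$ clauses.
\end{theorem}

\begin{proof}
In stage $i=1,2,\dots$, run \textsc{Attempt}($2^i,\eps/2$) independently $\lceil\log(2/\delta)\rceil$ times. Evaluate the resulting formulas on one fresh sample, and return one whose empirical error is at most $3\eps/4$, if there is any. By the Chernoff bound, a sample of size $O((i+\log(2/\delta))/\eps)$ ensures the following, except with probability $\delta2^{-i-1}$: all candidates with error at most $\eps/2$ pass, and none with error above $\eps$ does. These failure probabilities add up to $\delta/2$.

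By Theorem~\ref{thm:attempt}, the first stage with $2^i\ge m$, if it is reached, produces a candidate with error at most $\eps/2$, except with probability $\delta/2$. So with probability at least $1-\delta$ the algorithm stops by this stage with a correct answer. Summing over the stages gives $O(m\ell^6\log(2/\delta)/\eps)$ tests for being closed, each costing at most $n+1$ queries.
\end{proof}

The running time can be made polynomial on every run. Alternate the queries of this algorithm with those of Algorithm~\ref{alg:strong}, both with $\delta/2$ in place of $\delta$, and return the first output. This at most doubles the number of queries. Since stage $i$ asks at least $2^i$ queries, only stages with polynomially bounded $2^i$ are started.

The algorithm of Theorem~\ref{thm:weak} uses the oracle only to test sets for being closed. It therefore also learns Horn formulas under the uniform distribution from $\tilde O(m/\eps)$ \emph{membership} queries at constant confidence. Bounds of this type were known for monotone DNF (see \cite{bshouty}), which corresponds to the case in which every conclusion is $\bot$.

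\section{Lower Bounds}\label{sec:lower}

We construct domains in which an implication query can refute only one guess about a hidden premise. Hiding a conjunction behind pairs of variables goes back to Angluin \cite{angluin}, and related lower bounds on the number of equivalence queries for Horn formulas appear in \cite{bghm}. Here we also have to make the learner search among the possible conclusions, keep the counterexamples uninformative, and give the hidden premises enough weight under the uniform distribution.

\subsection{Guessing a Hidden Bijection}

All three lower bounds reduce to the following estimate. Results of this kind are folklore, and we prove the form that we need.

\begin{theorem}\label{thm:bijection}
Let $\pi$ be a uniformly random bijection between two sets of even size $R$. A randomized procedure adaptively asks questions of the form ``Is $\pi(x)=y$?''. Let $q^+$ be the number of distinct pairs confirmed and $q^-$ the number of negative answers. Then $\mathbb E q^+\le40\,\mathbb E q^-/R+4$.
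\end{theorem}

\begin{proof}
We may assume that no question is repeated or involves an element of a confirmed pair. Consider only the questions asked while fewer than $R/2$ pairs are confirmed. There are at most $q^-+R/2$ of them, and they confirm $\min(q^+,R/2)\ge q^+/2$ pairs.

Call an element of either set \emph{heavy} once it has occurred in at least $R/8$ refuted pairs. At most $16q^-/R$ elements become heavy, so at most this many confirmations involve a heavy element.

Now consider a question $(x,y)$ in which neither element is heavy. Given the previous answers, $\pi$ is uniform among the bijections consistent with them. Take a consistent $\pi$ with $\pi(x)=y$. There are at least $R/2-R/8-R/8=R/4$ unconfirmed elements $x'$, including $x$ itself, for which neither $(x,\pi(x'))$ nor $(x',y)$ has been refuted. Exchanging the values at $x$ and $x'$ gives a consistent bijection, from which $x'$ and $\pi$ can be recovered. The answer is therefore positive with probability at most $4/R$. Altogether,
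\[
\frac12\,\mathbb Eq^+\le\frac{16}R\,\mathbb Eq^-+\frac4R\Bigl(\mathbb Eq^-+\frac R2\Bigr).\qedhere
\]
\end{proof}

\subsection{Constructing the Domains}

We first need a family of sets of which a random assignment often contains exactly one. As in Talagrand's construction \cite{talagrand}, a random family works.

\begin{theorem}\label{thm:terms}
For every integer $p\ge0$, there is a system of $2^p$ subsets, called \emph{terms}, of a set of $(p+4)^2$ variables with the following property. For each term, a random assignment contains this term and no other with probability at least $2^{-p}/64$.
\end{theorem}

\begin{proof}
Arrange the variables in a $k\times k$ grid, where $k=p+4$. Choose $2^{p+1}$ sets independently, each by taking one random variable from every row. For two of these sets, $V$ and $V'$,
\[
\mathbb E\,2^{-|V'\setminus V|}=2^{-k}(1+1/k)^k\le e\,2^{-k}.
\]
So the sum of $2^{-|V'\setminus V|}$ over all other sets $V'$ has expectation at most $e/8$, and it exceeds $3/4$ with probability at most $e/6<1/2$. For some outcome, this sum is therefore at most $3/4$ for at least $2^p$ of the sets. Keep $2^p$ such sets, which are necessarily distinct. A random assignment contains a given one with probability $2^{-k}$, and then contains no other with conditional probability at least $1/4$.
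\end{proof}

The domains depend on an integer $r\ge1$ and on powers of two $b$, $h$, $M$, and $N$ with $h\le M\le N$ and $N\ge2$. Write $\log N=p_1+\dots+p_r$ with $0\le p_i\le\lceil(\log N)/r\rceil$. A \emph{block} consists of the variables of $r$ disjoint systems from Theorem~\ref{thm:terms}, with parameters $p_1,\dots,p_r$. A \emph{symbol} of the block is a union of $r$ terms, one from each system. A block thus has $N$ symbols.

We take $b$ blocks, $b$ \emph{selectors} $S_1,\dots,S_b$ of $\log b$ variables each, and a set $\Psi$ of $h$ variables called \emph{heads}. All these sets are disjoint, and any remaining variables are unconstrained. The formula $\Gamma$ consists of the following implications:
\begin{itemize}
\item the union of two distinct terms of one system implies the whole block of that system;
\item $S_j$ implies all blocks other than the $j$th.
\end{itemize}
A model of $\Gamma$ that does not contain all of a block contains at most one symbol of it. Also,
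\begin{equation}\label{eq:gamma}
|\Gamma|\le b\,(4rN^{2/r}+1).
\end{equation}

Let $I$ be a set of $M$ \emph{labels} with a fixed surjection $c\colon I\to\Psi$. The hidden data are injections $\pi_j$ from $I$ to the symbols of block $j$, for $j=1,\dots,b$. Put $W_x=\bigcup_j\pi_j(x)$. The domain is the set of models of
\[
\Gamma\cup\{W_x\to c(x)\mid x\in I\}.
\]
Its envelope has at most $|\Gamma|+M$ implications. Since heads occur in no premise,
\[
\hH(A)=\Gamma(A)\cup\{c(x)\mid W_x\subseteq\Gamma(A)\}.
\]

\paragraph{The oracle.}
A query $A\to B$ is answered as follows. If $B\not\subseteq\Gamma(A)\cup\Psi$, the oracle returns $\Gamma(A)\cup\Psi$. Otherwise it examines the heads in $B\setminus A$ in a fixed order. At the first head $a\notin\hH(A)$, it stops and returns $(\Gamma(A)\cup\Psi)\setminus\{a\}$. If there is no such head, it confirms the implication. Every returned set belongs to the domain and violates the query.

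To examine a head $a$, let $J$ be the set of blocks not contained in $\Gamma(A)$. If $J$ is empty, then $a\in\hH(A)$. If some block in $J$ has no symbol inside $\Gamma(A)$, then $a\notin\hH(A)$. Otherwise each $j\in J$ has a unique such symbol $\sigma_j$, and
\begin{equation}\label{eq:head}
a\in\hH(A)\iff\text{some $x$ with $c(x)=a$ has $\pi_j(x)=\sigma_j$ for all $j\in J$.}
\end{equation}
Only this last case depends on the hidden data.

\paragraph{The cells.}
A \emph{cell} is a pair $(j,\sigma)$, where $\sigma$ is a symbol of block $j$. It is \emph{occupied}, with label $x$, if $\sigma=\pi_j(x)$. There are $bM$ occupied cells. Let $E_{j,\sigma}$ be the set of assignments that contain $S_j$ and no other selector, and whose only terms in block $j$ are those of $\sigma$. These events are pairwise disjoint and independent of the heads. With $\beta=64^{-r}/3$,
\begin{equation}\label{eq:cell}
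\Pr(E_{j,\sigma})\ge\frac1b\Bigl(1-\frac1b\Bigr)^{b-1}\frac{64^{-r}}N\ge\frac{\beta}{bN},
\end{equation}
where $0^0=1$. For $X\in E_{j,\sigma}$, the set $\Gamma(X)$ is the union of $X$ and all blocks other than the $j$th. If the cell has label $x$, then $\hH(X)=\Gamma(X)\cup\{c(x)\}$. If it is unoccupied, then $\hH(X)=\Gamma(X)$.

\subsection{Counting Queries}

In the next theorem, a \emph{learner} is a randomized algorithm with unlimited computing time. It knows $n$, $m$, and $\eps$, and asks at most $Q$ implication queries, with counterexamples. It must succeed with probability at least $1/2$ for every domain whose envelope has at most $m$ implications and for every oracle for that domain.

\begin{theorem}\label{thm:lower}
For every $0<\gamma\le1$ there is $\kappa\in(0,1)$ such that the following holds under the uniform distribution whenever $n\le m\le2^{\kappa\sqrt n}$ and $m^{-1/\gamma}\le\eps\le\kappa$.
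\begin{enumerate}
\item[(a)] A learner of $\eps$-Horn approximations needs $Q\ge\kappa mn/\eps$.
\item[(b)] If $m\ge n^{1+\gamma}$, a learner of $\eps$-strong Horn approximations needs $Q\ge\kappa mn^2/(\eps\log^2m)$.
\item[(c)] If $m\ge n^{1+\gamma}$, a learner of $\eps$-strong Horn approximations that consist of at most $m$ valid implications needs $Q\ge\kappa m^2n/\log^2m$. This remains true if up to $\kappa mn/\log^2m$ valid implications are allowed.
\end{enumerate}
\end{theorem}

\begin{proof}
All implied constants depend only on $\gamma$. By taking $\kappa$ small, we may assume that $m$, $n/\log^2m$, and $1/\eps$ exceed any such constant.

Put $r=\lceil16/\gamma^2\rceil$, and let $M$ be the largest power of two not exceeding $m/2$. For (a) and (b), let $h$ and $N$ be the largest powers of two not exceeding $n/2$ and $\beta M/(8\eps)$, respectively. For (c), let $h=1$ and $N=M$. In all cases,
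\[
h\le M\le N\le\frac{\beta M}{8\eps}\le m^{2/\gamma}.
\]
A block and a selector together have $O(\log^2m)$ variables. For (a), let $b=1$. For (b) and (c), let $b$ be the largest power of two for which the blocks and selectors fit into $n/2$ variables. Then $b=\Omega(n/\log^2m)$ and $b\le n\le m^{1-\gamma/2}$. Since $N^{2/r}\le m^{\gamma/4}$, inequality (\ref{eq:gamma}) gives $|\Gamma|\le m/2$ in all three cases. So the envelope has at most $m$ implications.

Call a cell \emph{bad} if the output $\calH$ errs, in the sense of the approximation in question, with probability at least $1/4$ conditional on $E_{j,\sigma}$. If the learner succeeds, then by (\ref{eq:cell}) the number of bad cells is at most
\begin{equation}\label{eq:bad}
4\eps bN/\beta\le bM/2 .
\end{equation}

\emph{Parts (a) and (b).} Let $u=M/h$, $I=\Psi\times\{1,\dots,u\}$, and $c(a,i)=a$. Split the symbols of each block into $u$ classes of size $R=N/u$. Independently for all $i$ and $j$, let $\pi_j$ map $\Psi\times\{i\}$ by a uniformly random injection into the $i$th class. After adding dummy arguments, the hidden data are $ub$ independent random bijections between sets of size $R$.

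We simulate the oracle by questions about these bijections. In (\ref{eq:head}), the answer is negative unless all the $\sigma_j$ have the same class number $i$. If they do, we ask whether $\pi_j(a,i)=\sigma_j$ for each $j\in J$, stopping at the first negative answer. A negative answer ends the processing of the whole implication query. The learner thus causes at most $Q$ negative answers.

When the learner has stopped, \emph{mark} every cell with
\[
\Pr\bigl(\calH(X)\ne\Gamma(X)\mid E_{j,\sigma}\bigr)>1/4 .
\]
This requires no knowledge of the hidden data. If at most $2bM$ cells are marked, then for each marked cell $(j,\sigma)$, with $\sigma$ in class $i$, and for each head $a$, ask whether $\pi_j(a,i)=\sigma$.

If exactly one of $\calH(X)$ and $\hH(X)$ equals $\Gamma(X)$ for some $X\in E_{j,\sigma}$, then $\calH$ errs on $X$. In (b) this is clear. In (a) it holds because $b=1$ gives $\Gamma(X)=X$. The conditional probability of $\hH(X)\ne\Gamma(X)$ is $1/2$ for occupied cells and $0$ for the others. Hence a cell that is not bad is marked if and only if it is occupied.

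By (\ref{eq:bad}), a successful run therefore marks at most $3bM/2$ cells, of which at least $bM/2$ are occupied. Each occupied marked cell yields a confirmed pair. Apply Theorem~\ref{thm:bijection} to each bijection, regarding the others as internal randomness, and add the results:
\[
\frac{bM}4\le\frac{40\,(Q+2bMh)}R+4ub
=\frac{40Q}R+bM\Bigl(\frac{80M}N+\frac4h\Bigr).
\]
We may assume that $N\ge1280M$ and $h\ge64$. Then $Q\ge bMR/320=bhN/320$. Since $h=\Omega(n)$ and $N=\Omega(m/\eps)$, both claims follow.

\emph{Part (c).} There is a single head $a$. Let the $\pi_j$ be independent uniformly random bijections, so that every cell is occupied. A \emph{comparison} asks whether two cells of different blocks have the same label. Condition (\ref{eq:head}) can be decided by comparisons, stopping at the first negative answer. Again the learner causes at most $Q$ negative answers.

When it has stopped, assign to each cell $(j,\sigma)$, if possible, an implication $A\to B$ of $\calH$ such that $a\in B\setminus A$ and $A\subseteq\Gamma(X)$ for some $X\in E_{j,\sigma}$. For each implication, compare one of its cells with all its other cells. Stop altogether at the first negative answer, or if two cells to be compared lie in the same block.

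Suppose that the learner succeeds. For small $\kappa$, either size limit gives $|\calH|\le bM/4$. If a cell is not bad, there is $X\in E_{j,\sigma}$ with $a\notin X$ and $\calH(X)=\Gamma(X)\cup\{a\}$. The implication that adds $a$ during forward chaining from $X$ can be assigned to this cell. By (\ref{eq:bad}), at least $bM/2$ cells thus receive an implication.

An assigned implication $A\to B$ is valid, so $W_x\subseteq\Gamma(A)$ for some label $x$. For each of its cells $(j,\sigma)$ we then have $W_x\subseteq\Gamma(X)$ with $X\in E_{j,\sigma}$, which forces $\pi_j(x)=\sigma$. Its cells therefore share one label and lie in different blocks. All the final comparisons are positive, and at least $bM/2-|\calH|\ge bM/4$ cells take part in them.

Fix $j$ and regard the other bijections as internal randomness. A comparison involving block $j$ is then a question about $\pi_j$ of the kind considered in Theorem~\ref{thm:bijection}. There are at most $Q+1$ negative comparisons, and each involves two blocks. Summing over $j$ gives
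\[
\frac{bM}8\le\frac{80\,(Q+1)}M+4b .
\]
For $M\ge64$, we obtain $Q+1\ge bM^2/1280=\Omega(m^2n/\log^2m)$.
\end{proof}

For learners that must work under every distribution, as Algorithm~\ref{alg:strong} does, the construction can be simplified and the bounds sharpened. Use $r=\log N$ systems, each with two one-variable terms. Let $X$ be the union of $S_j$, $\sigma$, and a uniformly random set of heads, for a uniformly random cell $(j,\sigma)$. Then (\ref{eq:cell}) holds with $\beta=1$, a block has $2\log N$ variables, and $|\Gamma|=b(\log N+1)\le n/2$. The rest of the proof is unchanged. It gives $\Omega(mn^2/(\eps\log(m/\eps)))$ in (b) and $\Omega(m^2n/\log m)$ in (c), whenever $\eps\le\kappa$ and $m\ge n\ge\log(m/\eps)/\kappa$ for a suitable absolute constant $\kappa$.

\section{Conclusion}

We have improved the query bounds for both kinds of approximation studied in \cite{bho}, keeping the running time polynomial. In the range of Theorem~\ref{thm:lower} and at constant confidence, Horn approximations take $\tilde\Theta(mn/\eps)$ implication queries. Strong approximations by at most $m$ valid implications take $\tilde\Theta(mn^2/\eps+m^2n)$. The strong notion is thus provably more expensive, by at least a factor of $n$ up to logarithms. In the worst case, the expert's counterexamples save no more than logarithmic factors for either task.

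Two questions remain open. First, our lower bounds do not cover envelopes with fewer implications than variables. Second, for $m>n/\eps$ we have shown Algorithm~\ref{alg:strong} to be nearly optimal only among learners with short and valid output. With unlimited computation, a shortest formula consistent with the sampled closures avoids the term $m^2n$ at the expense of validity. We do not know whether this term can also be avoided in polynomial time.

\end{document}
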